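# When Do Target Features Help? The Minimax Regret of Patrolling on Every Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangers who divide a limited patrol budget among many targets hope that what they learn at one target carries over to targets with similar features. The dual-mandate patrol model of Xu et al. (2021) builds in this similarity, but its regret guarantee is the same with or without it. We determine what the features are worth. For every feature metric on $N$ targets and every horizon, we characterize the minimax regret within a factor $O(\log N)$ by an explicit clustering problem. When ball sizes are doubling, the bounds match up to constants and a start-up term. For one team with divisible effort, the answer is a $k$-median objective. Features bring no worst-case gain, up to logarithms, when targets are farther apart than both the effort increment and the budget per target. On a $d$-dimensional lattice with divisible effort, they begin to help only when the budget exceeds $N^{1-1/d}$.

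## 1 Introduction

A protected area contains many more sites than its rangers can search thoroughly. To learn where snares are found within a useful time, a planner must generalize from one site to another, using features such as forest cover and distance to water.

Xu et al. (2021) model this task as a bandit problem. In each of $T$ rounds, a defender splits a budget $B$ among $N$ targets. The chance of a detection increases with effort and is Lipschitz in both effort and features. Their algorithm, LIZARD, shares confidence bounds between similar targets and performs well in experiments. They prove that this sharing preserves their regret bound, but the features do not appear in the bound.

We ask: *given the feature map of a particular park, how much regret can it save?* Lipschitz bandit theory suggests that $d$ features and one effort coordinate should give regret $(BT)^{(d+2)/(d+3)}$, however large $N$ is. This guess is false. A patrol can spread its budget thinly, and a small difference between two targets is then large relative to the reward at either one. The answer depends on how many targets lie in each region of feature space, which covering numbers do not record.

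We (i) define a clustering cost $\Phi$ for any feature map, (ii) give an algorithm, GECKO, with regret $O(\Phi+B\log 2B)$, (iii) prove a lower bound of $\Omega(B+\Phi/\log N)$ on that same map, and (iv) evaluate $\Phi$ to show when features help.

## 2 Background

For unit Lipschitz constant, Xu et al. (2021) state a regret bound of $O(NT^{2/3}\log^{1/3}T)$. Zuo and Joe-Wong (2021) obtain $O((NBT)^{2/3}\log^{1/3}T)$ without features. Banerjee et al. (2022) extend the patrol model to a metric space of locations, with a focus on historical data. Other work on budget splitting treats the tasks as unrelated (Lattimore, Crammer, and Szepesvári 2014; Bachoc et al. 2025).

With one arm per round, Kleinberg, Slivkins, and Upfal (2019) characterize optimal asymptotic rates metric by metric. With several arms per round, the known bounds depend on a dimension (Nika, Elahi, and Tekin 2020; Chakraborty et al. 2026). Gaucher (2020) shows that the supply of similar arms affects regret when covariates are uniform and each arm can be used once. To our knowledge, no earlier result gives matching finite-horizon bounds for each fixed feature metric in a budgeted problem.

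We borrow several techniques. Our bonus and its analysis adapt MOSS (Audibert and Bubeck 2009). Our lower bound uses a product prior, as in Audibert, Bubeck, and Lugosi (2014), together with region growing (Awerbuch 1985). The comparison between the population of a ball and an opening cost comes from facility location (Mettu and Plaxton 2003).

## 3 Problem Description

The targets $[N]$ carry a known pseudometric $D$, their distance in feature space. Effort lies in a set $\Psi$ with increment $\Delta$. Either $\Delta=0$ and $\Psi=[0,1]$, or $1/\Delta\ge3$ is an integer and $\Psi=\{0,\Delta,\dots,1\}$. The number of teams $B$ is an integer with $1\le B\le N/2$. A *patrol* is a vector $\beta\in\Psi^N$ with $\sum_i\beta_i\le B$.

### 3.1 Domain Characteristics

**Decomposability.** A patrol earns $\sum_iX_i$, and each $X_i$ is observed. Given the past and the patrol, the $X_i$ are independent Bernoulli variables with means $\mu_i(\beta_i)$. Xu et al. do not need independence across targets. We assume it so that simultaneous visits provide separate samples.

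**Lipschitz-continuity.** We have $|\mu_i(a)-\mu_j(a')|\le|a-a'|+D(i,j)$.

**Monotonicity.** Each $\mu_i$ is nondecreasing and $\mu_i(0)=0$. In particular, $\mu_i(a)\le a$.

Let OPT be the expected reward of the best patrol in $\Psi^N$. Regret is $T\cdot\mathrm{OPT}$ minus the expected total reward. We write $R^*$ for its minimax value with $D,\Delta,B,T$ fixed.

The feature Lipschitz constant is absorbed into $D$. Multiplying the whole Lipschitz bound by $L$ changes $R^*$ by a factor of at most $\max(L,1/L)$: the two classes are nested, and randomly discarding detections maps the larger into the smaller. Some condition on $\Delta$ is necessary, since identical targets with binary effort have zero regret.

### 3.2 The Cost of a Feature Map

Call $1,\frac12,\frac14,\dots$ the *dyadic* numbers. Fix a dyadic $\eta$, the regret we tolerate per unit of effort. A *scale* is a dyadic $\varepsilon\ge3\eta\Delta$. Define

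$$b(\varepsilon)=\min\{1,\varepsilon/\eta\},\qquad c(\varepsilon)=\frac{b(\varepsilon)^2}{\varepsilon\max(\varepsilon,\Delta)}.$$

Accuracy $\varepsilon$ is needed only at efforts up to $b=b(\varepsilon)$. That range has about $b/\max(\varepsilon,\Delta)$ distinguishable levels, each requiring $b/\varepsilon^2$ samples at regret $\varepsilon$ apiece. So $c(\varepsilon)$ represents the price of learning one cluster to accuracy $\varepsilon$. Alternatively, we can leave a target unresolved and pay $\varepsilon T$. With $D(i,\emptyset)=\infty$, set

$$K_\eta(\varepsilon)=\min_{S\subseteq[N]}\Big\{c(\varepsilon)|S|+\varepsilon T\cdot\#\{i:D(i,S)>\varepsilon\}\Big\},\tag{1}$$

$$G(\eta)=\sum_{\text{scales }\varepsilon}K_\eta(\varepsilon),\qquad \Phi=\min\Big\{BT,\ \inf_{\eta\text{ dyadic}}\big(\eta BT+G(\eta)\big)\Big\}.$$

The sum converges because $K_\eta(\varepsilon)\le\varepsilon TN$. Since $G$ is nonincreasing, every dyadic $\eta$ satisfies

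$$\min\{\eta BT,G(\eta)\}\le\Phi\le\eta BT+G(\eta).\tag{2}$$

## 4 GECKO Online Learning Algorithm

GECKO (Grouped Effort Cells with Knapsack Optimism) takes $\eta$ as input. It averages observations over similar targets, using finer groups at lower effort.

### 4.1 Upper Confidence Bounds with Pooling

Let $S_\varepsilon$ attain (1). Let $\alpha_i$ be the sum of the scales at which $D(i,S_\varepsilon)>\varepsilon$, so that $\sum_i\alpha_i\le G(\eta)/T$. Put

$$\omega=12\eta B+2G(\eta)/T.$$

Let $g_\varepsilon=\Delta\lceil\varepsilon/\Delta\rceil$, or $g_\varepsilon=\varepsilon$ if $\Delta=0$. There is one *pool* $Q=(z,\varepsilon,\psi)$ for each scale $\varepsilon$, center $z\in S_\varepsilon$, and positive multiple $\psi\le b(\varepsilon)$ of $g_\varepsilon$. Target $i$ belongs to $Q$ if $z$ is its nearest center in $S_\varepsilon$ (with ties fixed in advance) and

$$D(i,z)\le\varepsilon\le12\eta\psi+2\alpha_i.$$

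There are finitely many pools, since $S_\varepsilon$ is empty for small $\varepsilon$ when $\Delta=0$.

Suppose pool $Q$ has $n$ observations with average $\bar X$, and let $s=b(\varepsilon)/\varepsilon^2$. Its index and cap are

$$I_Q=\min\big\{\psi,\ \bar X+\varepsilon(2s/n)^{3/4}\big\},\qquad \mathrm{cap}_Q=n+\lceil1/\varepsilon\rceil,$$

with $I_Q=\psi$ when $n=0$. The cap keeps a large untested pool from absorbing the whole budget.

### 4.2 Super Arm Selection

An *assignment* sends each target to at most one pool containing it. That target receives the pool's effort, and its outcome is recorded in that pool only. Unassigned targets receive no effort. Let $k_Q$ count the targets sent to $Q$. The assignment is *feasible* if $\sum_Qk_Q\psi_Q\le B$. Let $\mathcal P$ be the convex hull of the count vectors of all assignments, feasible or not.

> **Algorithm 1: GECKO.** In each round:
> 1. Compute the indices and caps.
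> 2. If $\omega\le1$, play a feasible assignment maximizing $\langle I,k\rangle$.
> 3. If $\omega>1$, find an optimal vertex $x$ of $\max\{\langle I,x\rangle:x\in\mathcal P,\ x\le\mathrm{cap},\ \langle\psi,x\rangle\le B\}$. Play an assignment with counts $\lfloor x\rfloor$.
> 4. Record the outcomes.

We make no claim about running time.

## 5 Regret Analysis

Complete proofs appear in the appendix. Implied constants are universal unless a subscript indicates otherwise, and $\tilde\Theta$ hides only powers of $\log N$.

### 5.1 Matching Bounds

**Theorem 1.** *GECKO has regret $O(\eta BT+G(\eta)+B\log(2+\omega))$. Consequently, for every feature metric,*

$$R^*=O(\Phi+B\log2B).$$

*Proof sketch.* Pooling biases the reward of a patrol by at most $\omega$. Learning a pool costs $O(b/\varepsilon)$, and these costs sum to $O(G(\eta))$. A cap doubles whenever it binds, so it can obstruct the best patrol only logarithmically often.

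**Theorem 2.** *For every feature metric,*

$$R^*=\Omega(B+\Phi/\log N).$$

*If $|\mathrm{Ball}(i,2r)|\le\gamma|\mathrm{Ball}(i,r)|$ for all $i$ and all $r\le1$, then $R^*=\Omega_\gamma(B+\Phi)$.*

*Proof sketch.* When clustering is expensive, we find many disjoint groups of targets with thinly populated boundaries. Starting from $\mu_i(a)=a/2$, we hide bumps of random sign on these groups. An informed defender gains in proportion to the bump height, whereas a learner gains only in proportion to its square.

The two bounds are always within a factor $O(\log N)$. Under the doubling condition, they agree up to constants once $\Phi\ge B\log2B$. For general metrics, the logarithm in Theorem 2 cannot be removed.

**Proposition 3.** *For arbitrarily large $N$, there are problems with $R^*=O(\Phi/\log N)$.*

### 5.2 When Features Help

Let $\mathrm{med}_k=\min_{|S|=k}\sum_iD(i,S)$ be the $k$-median cost of the targets.

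**Corollary 4.** *Let $\Delta=0$ and*

$$H=\min\Big\{BT,\ \min_{1\le k\le N}\big(k^{1/3}(BT)^{2/3}+T\,\mathrm{med}_k\big)\Big\}.$$

*Then $\Phi=O(H\log^{1/3}N)$ and $H=O(\Phi+BT^{2/3})$. If $B=1$, then $R^*=\tilde\Theta(H)$ for every metric and horizon.*

Thus a single team pays for the *sum* of the clustering errors of all $N$ targets, although it can search only one target fully per round.

Next, put

$$\delta=\max\{\Delta,B/N\},\qquad \Phi_0=\min\big\{BT,\ N^{1/3}(BT)^{2/3},\ \sqrt{NBT/\Delta}\big\},$$

omitting the last term when $\Delta=0$.

**Corollary 5.** *Regret $O(\Phi_0\log N)$ is achievable without using the features. If $D(i,j)>\delta$ for all $i\ne j$, then $R^*=\tilde\Theta(\Phi_0)$ at every horizon.*

On lattices, this spacing threshold is the right one.

**Corollary 6.** *Let the features be the centers of $N$ congruent subcubes of $[0,1]^d$ under the sup norm, with $d\ge2$ fixed.*

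*(a) If $\Delta=0$, then*

$$R^*=\tilde\Theta_d\Big(\min\Big\{BT,\ (N/B)^{\frac d{d+3}}(BT)^{\frac{d+2}{d+3}},\ N^{\frac13}(BT)^{\frac23}\Big\}\Big).$$

*(b) If $\Delta\ge\max\{N^{-1/d},B/N\}$, then*

$$\Phi=\Theta_d\Big(\min\Big\{BT,\ \Delta^{-\frac d{d+2}}(BT)^{\frac{d+1}{d+2}},\ \big(N^{1-\frac1d}/\Delta\big)^{\frac13}(BT)^{\frac23},\ \sqrt{NBT/\Delta}\Big\}\Big),$$

*and $R^*=\Theta_d(\Phi)$ whenever $\Phi\ge B\log2B$.*

In (a), the middle term can be the strict minimum only if $B>N^{1-1/d}$. With a fixed budget and divisible effort, no sublinear guarantee is uniform in $N$. In (b), the second term is such a guarantee. A fixed effort increment provides it by excluding very thin patrols from the benchmark.

## 6 Conclusion

The worst-case value of a feature map is determined, within one logarithm, by a clustering problem that accounts for the number of targets in each region. Similarity helps only when it is finer than the effort increment or the budget per target. Our analysis excludes historical data and an unknown metric. A constant-factor formula for all metrics remains open, and by Proposition 3 it must differ from $\Phi$.

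## Ethics and Broader Impact

These are worst-case results, and we ran no experiments. They do not conflict with the empirical gains reported for LIZARD, and they are no reason to discard features in the field. They identify when a guarantee of faster learning requires more than Lipschitz-continuity.

## A Proof of Theorem 1

For $Q=(z,\varepsilon,\psi)$, write $m_Q=\mu_z(\psi)$ and $b_Q=b(\varepsilon)$. Then $m_Q\le\psi\le b_Q$ and $\varepsilon\le b_Q$. Every observation in $Q$ has conditional mean within $\varepsilon$ of $m_Q$.

**Lemma 7.**

*(a) $\sum_Qb_Q/\varepsilon_Q\le G(\eta)$.*

*(b) Every feasible assignment has $\sum_Qk_Q\varepsilon_Q\le\omega$, so its expected reward is within $\omega$ of $\langle m,k\rangle$.*

*(c) Some feasible assignment has counts $k^*$ with $\langle m,k^*\rangle\ge\mathrm{OPT}-2\omega$.*

*Proof.* Each center has at most $b(\varepsilon)/\max(\varepsilon,\Delta)$ pools at scale $\varepsilon$, which gives (a). Summing $\varepsilon\le12\eta\psi+2\alpha_i$ over the assigned targets gives (b).

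For (c), consider a target $i$ with effort $a>0$ in an optimal patrol. Since $a\ge\Delta$, the least scale $\varepsilon_0\ge\eta a$ is at most $6\eta a$. Let $\varepsilon\ge\varepsilon_0$ be the least scale with $D(i,S_\varepsilon)\le\varepsilon$. If there is none, then $\alpha_i\ge1$, and dropping $i$ loses at most $\alpha_i$.

Otherwise $\varepsilon\le\max\{6\eta a,2\alpha_i\}$ and $a\le b(\varepsilon)$. Round $a$ down to a multiple $\psi$ of $g_\varepsilon$, losing at most $\varepsilon$. If $\psi=0$, leave $i$ unassigned. If $\psi>0$, then $a\le2\psi$, so $i$ belongs to the corresponding pool. The total loss is at most $\omega$, and (b) completes the proof. ∎

Let $I_t$ and $k_t$ be the indices and counts in round $t$.

**Lemma 8.** *GECKO is well defined and obeys the caps. There are vectors $0\le k'_t\le k^*$ such that*

$$\langle I_t,k'_t\rangle\le\langle I_t,k_t\rangle+2\omega,\qquad\sum_t\langle m,k^*-k'_t\rangle\le B\log_2(2+2\omega).$$

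*Proof.* If $\omega\le1$, the caps hold by Lemma 7(b), and we take $k'_t=k^*$.

Suppose $\omega>1$. By Hall's theorem, the count vectors are the integer points of

$$\Big\{x\ge0:\ \sum_{Q\in\mathcal A}x_Q\le\Big|\bigcup_{Q\in\mathcal A}Q\Big|\ \text{ for every set }\mathcal A\text{ of pools}\Big\}.$$

This is a polymatroid with integer rank function. Such a polymatroid has integer vertices, and it remains one after integer upper bounds are imposed on coordinates (Edmonds 1970). Each of its edges is parallel to some $e_Q$ or $e_Q-e_{Q'}$ (Topkis 1984).

So the displayed set is $\mathcal P$. The budget adds a single inequality, so the vertex $x$ lies on a face of dimension at most one of the capped polymatroid. It therefore has at most two fractional coordinates. Hence $\lfloor x\rfloor$ is a feasible count vector, and rounding loses index value at most $2\le2\omega$.

Call $Q$ *blocked* if $x_Q=\mathrm{cap}_Q<k_Q^*$. Obtain $k'_t$ from $k^*$ by zeroing the blocked coordinates. By convexity, $x$ remains optimal when all nonbinding caps are deleted. The vector $k'_t$ is feasible for that relaxed program, which proves the first inequality.

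Each cap starts at $1/\varepsilon_Q$ or more and doubles in every blocked round. Since $k_Q^*\le\omega/\varepsilon_Q$, a pool is blocked at most $\log_2(2\omega)$ times. The second inequality follows from $\langle m,k^*\rangle\le B$. ∎

**Lemma 9.** *For each pool $Q$, with $\varepsilon=\varepsilon_Q$ and $b=b_Q$,*

$$\mathbb E\max_t(m_Q-I_{t,Q})_+=O(\varepsilon),\qquad\mathbb E\sum_tk_{t,Q}(I_{t,Q}-m_Q-4\varepsilon)_+=O(b/\varepsilon).$$

*Proof.* Reveal outcomes one target at a time. Let $Z_n$ be the sum of the first $n$ observations in $Q$, each minus its conditional mean. Maxima below range over the sample counts reached, including $n=0$.

A Bernoulli variable with mean $p\le b$ satisfies $\mathbb Ee^{\theta(X-p)}\le e^{\theta^2b}$ for all $\theta\le1$. The maximal inequality for nonnegative supermartingales and Doob's $L^2$ inequality give, for $x\ge0$ and $0<\theta\le1$,

$$\mathbb P\Big(\max_{n\le2M}(-Z_n)\ge x\Big)\le e^{-x^2/(8bM)},\tag{3}$$

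$$\mathbb E\Big(\max_{n\le2M}Z_n-x\Big)_+\le\theta^{-1}e^{2\theta^2bM-\theta x},\qquad\mathbb E\max_{n\le2M}Z_n\le\sqrt{8bM}.\tag{4}$$

Split the positive sample counts into blocks $[M,2M)$ for $M=1,2,4,\dots$, and put $y=s/M$. Within a block, the bonus lies between $\varepsilon y^{3/4}$ and $2\varepsilon y^{3/4}$.

*Underestimation.* In every round,

$$m_Q-I_{t,Q}\le\varepsilon+\sum_M\Big(\max_{n\le2M}(-Z_n)/M-\varepsilon y^{3/4}\Big)_+.$$

Integrating (3) bounds the expectation of each summand by $\varepsilon\sqrt{2\pi y}\,e^{-\sqrt y/8}$. As $y$ runs through a geometric sequence, these terms sum to $O(\varepsilon)$.

*Overestimation.* By the caps, rounds that start with $n<\lceil1/\varepsilon\rceil$ contain at most $6/\varepsilon$ visits in total. Each visit contributes at most $b$.

The other rounds have $k_{t,Q}\le2n$. Those starting in block $[M,2M)$ thus contain at most $5M$ visits, and together contribute at most

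$$5\Big(\max_{n\le2M}Z_n+2\varepsilon My^{3/4}-3\varepsilon M\Big)_+.$$

For $M\le s$, the expectation is $O(\sqrt{bM}+\varepsilon s^{3/4}M^{1/4})$ by (4). For $M>s$, use (4) with $x=\varepsilon M$ and $\theta=\varepsilon/(4b)$ to bound it by $20(b/\varepsilon)e^{-M/(8s)}$. Both ranges sum to $O(b/\varepsilon)$. ∎

*Proof of Theorem 1.* By Lemmas 7 and 8, the regret in round $t$ is at most

$$5\omega+\langle m,k^*-k'_t\rangle+\langle m-I_t,k'_t\rangle+\langle I_t-m,k_t\rangle.$$

Lemma 8 bounds the sum of the second terms. By Lemma 9, $k'_t\le k^*$ and Lemma 7(b), the third term has expectation $O(\omega)$. By Lemmas 9 and 7, the fourth terms have expected sum $4T\omega+O(G(\eta))$ at most. This proves the first claim.

If $\Phi=BT$, any policy has regret at most $\Phi$. Otherwise choose $\eta$ with $\eta BT+G(\eta)\le2\Phi$. Then $\omega\le24B$, and the second claim follows. ∎

## B Proof of Theorem 2

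Let $\eta$ be the largest dyadic number with $G(\eta)\ge\eta BT$. It exists because $G(\eta)\ge K_\eta(1)\ge1$ for every $\eta$. If $\eta<1$, applying (2) at $2\eta$ gives

$$\Phi\le4\eta BT,\tag{5}$$

and this also holds if $\eta=1$.

Given parameters $A\ge4$ and $\kappa\ge1$, an *island* is a scale $\varepsilon$ together with sets $\emptyset\ne C\subseteq V\subseteq[N]$ such that

$$|V|\le A|C|,\qquad D(C,[N]\setminus V)\ge\varepsilon/\kappa.$$

Its *layer* is $b(\varepsilon)$ and its *weight* is $\min\{c(\varepsilon),\varepsilon T|C|\}$. It is *small* if $\varepsilon T|V|\le c(\varepsilon)$. Each scale below $\eta$ has its own layer, and all other scales share layer 1.

**Lemma 10.** *With $A=4$, $A'=47$ and $\kappa=8\lceil\log_2N\rceil$, there is a finite family of islands such that*

1. *islands in the same layer have disjoint sets $V$;*
2. *every island with $\varepsilon>\eta$ is small;*
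3. *the total weight is at least $G(\eta)/A'$.*

*Under the doubling condition, the same holds with $\kappa=8$ and with $A,A'$ depending only on $\gamma$.*

*Proof.* Balls are closed. Call $i$ *light* at scale $\varepsilon$ if $\varepsilon T|\mathrm{Ball}(i,\varepsilon/4)|\le c(\varepsilon)$, and *heavy* otherwise. Let $\Lambda_\varepsilon$ be the set of light targets. Let $P_\varepsilon$ be a largest set of heavy targets at pairwise distance greater than $\varepsilon$. Taking $S=P_\varepsilon$ in (1) gives

$$K_\eta(\varepsilon)\le c(\varepsilon)|P_\varepsilon|+\varepsilon T|\Lambda_\varepsilon|.$$

Let $\varepsilon>\eta$. The balls of radius $\varepsilon/4$ around $P_\varepsilon$ are more than $\varepsilon/2$ apart, so at most $|P_{\varepsilon/2}|$ of them contain a target heavy at scale $\varepsilon/2$. Each remaining ball contains more than $c(\varepsilon)/(\varepsilon T)$ members of $\Lambda_{\varepsilon/2}$. Since $c(\varepsilon)\le c(\varepsilon/2)/2$,

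$$c(\varepsilon)|P_\varepsilon|\le\tfrac12c(\varepsilon/2)|P_{\varepsilon/2}|+\varepsilon T|\Lambda_{\varepsilon/2}|.$$

Summing over $\varepsilon>\eta$ and rearranging yields $G(\eta)\le2G_{\rm heavy}+5G_{\rm light}$, where

$$G_{\rm heavy}=\sum_{\varepsilon\le\eta}c(\varepsilon)|P_\varepsilon|,\qquad G_{\rm light}=\sum_\varepsilon\varepsilon T|\Lambda_\varepsilon|.$$

We construct one family for each sum. Write $\ell=\lceil\log_2N\rceil$, and at scale $\varepsilon$ put $\rho=\varepsilon/(4\ell)$.

*Heavy family.* Take $\varepsilon\le\eta$ and $z\in P_\varepsilon$. A nonempty set of targets cannot more than double $\ell$ times. So some $r=\varepsilon/4+j\rho$ with $0\le j<\ell$ satisfies $|\mathrm{Ball}(z,r+\rho)|\le2|\mathrm{Ball}(z,r)|$. Use these two balls as $V$ and $C$. Within a scale the sets $V$ are disjoint, since their radii are at most $\varepsilon/2$. Each island has weight $c(\varepsilon)$, for a total of $G_{\rm heavy}$.

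*Light family.* Treat each layer separately. Let $a_i$ be the largest scale in the layer at which $i$ is light, or 0 if there is none. The layer contributes at most $2T\sum_ia_i$ to $G_{\rm light}$. Start with $R=[N]$ and repeat the following while $R$ contains a target with $a_i>0$.

- Choose $z\in R$ maximizing $a_z$, and set $\varepsilon=a_z$.
- Choose $r=j\rho$ with $0\le j<\ell$ so that $C=\mathrm{Ball}(z,r)\cap R$ and $F=\mathrm{Ball}(z,r+\rho)\cap R$ satisfy $|F|\le2|C|$.
- Set $V=\{i\in[N]:D(i,C)\le\rho/2\}$, and delete $F$ from $R$.

Targets that survive a step are more than $\rho$ from its set $C$, and the scales never increase. Therefore the sets $V$ are disjoint, and each contains only targets deleted at its own step or earlier. Summing over the steps,

$$\max\Big\{\sum\varepsilon|V|,\ \sum_ia_i\Big\}\le\sum\varepsilon|F|\le2\sum\varepsilon|C|.$$

Discard the steps with $|V|>4|C|$. This removes at most half of $\sum\varepsilon|C|$. The remaining steps give small islands, because $V\subseteq\mathrm{Ball}(z,\varepsilon/4)$. Their weight is at least $T\sum_ia_i/4$. All layers together have weight at least $G_{\rm light}/8$, so finitely many have weight at least $G_{\rm light}/9$.

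The better of the two families has weight at least $G(\eta)/47$.

*Doubling case.* In the heavy family, use radii $\varepsilon/4$ and $\varepsilon/2$. In the light family, use $C=\mathrm{Ball}(z,\varepsilon/8)$ and $V=\mathrm{Ball}(z,\varepsilon/4)$, and delete $\mathrm{Ball}(z,\varepsilon/2)$. The sets $V$ in a layer are again disjoint, and $|V|\le\gamma|C|$. Moreover $\sum_ia_i\le\gamma^2\sum\varepsilon|C|$, and nothing needs to be discarded. ∎

*Proof of Theorem 2.* Take the family from Lemma 10. Each island has its own $\varepsilon$, $b=b(\varepsilon)$ and $c=c(\varepsilon)$. We suppress island subscripts.

**Bumps.** For a peak $\psi\in\Psi$, define the tent $\tau(a)=(1-12|a-\psi|/\varepsilon)_+$ on $\Psi$. Each island admits tents $\tau_1,\dots,\tau_q$ with disjoint supports inside $[b/4,b/2)$, where

$$q\ge\frac b{8\max(\varepsilon,\Delta)}.\tag{6}$$

Indeed, if $\varepsilon\le12\Delta$, use every grid point in that interval. There are at least $\max\{1,\lfloor b/(4\Delta)\rfloor\}$ of them, since $b\ge3\Delta$. Otherwise, cut the interval into $b/\varepsilon$ equal pieces and choose a peak in the middle third of each.

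Put $\phi(i)=(1-\kappa D(i,C)/\varepsilon)_+$, which equals 1 on $C$ and vanishes outside $V$. Over all islands and all $j$, the functions $\phi(i)\tau_j(a)$ have disjoint supports in $[N]\times\Psi$.

**The prior.** For each island, let $u=\min\{|C|,B/b\}$, which is an integer, and let $w=\min\{c,\varepsilon Tu\}$. Since $\varepsilon/b\ge\eta$, each $w$ is at least the minimum of the island's weight and $\eta BT$. Hence some $\theta\in(0,1]$ satisfies

$$\theta\sum w=W:=\eta BT/A'.$$

Activate each island independently with probability $p=\theta w/(2\varepsilon Tu)\le1/2$. An active island draws a uniform $j\in[q]$ and a uniform sign $\sigma$. Set

$$\mu_i(a)=\frac a2+\lambda\sum_{\text{active}}\sigma\varepsilon\,\phi(i)\tau_j(a),\qquad\lambda=\frac1{2688\,AA'\kappa}.$$

By disjointness, the perturbation has Lipschitz constant at most $24\lambda\le1/2$ in effort and at most $2\lambda\kappa\le1$ in features. It vanishes at $a=0$ and for $a\ge1/2$. So every draw is a valid instance. Call $\sum_i(\mu_i(\beta_i)-\beta_i/2)$ the *excess* of a patrol.

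**Excess of an informed defender.** Call an island *positive* if it is active with $\sigma=+1$. Each positive island offers its peak effort to $u$ targets in $C$, and each offer has excess $\lambda\varepsilon$. Every target keeps its best offer. Offers to one target have distinct dyadic scales, so the kept offers have total excess at least $\frac\lambda2\sum_{\text{positive}}\varepsilon u$. Their total effort is at most $E:=\sum_{\text{positive}}ub/2$.

Each offer has effort below $1/2$. Next-fit packing therefore places them in at most $1+4E/B$ bins of capacity $B/2$. Select the bin with the most excess and keep the better half of its offers, rounding up. At least $\lfloor N/2\rfloor\ge B$ targets remain unused.

The remaining budget $B'$ lies in $[1/2,B]$. Split it as evenly as $\Psi$ allows among $v=\lceil B'\rceil$ unused targets. Each receives effort in $[1/2,1]$. On a grid with $J=1/\Delta$ and $v\ge2$, this follows from $B'J\ge(v-1)J+1\ge v\lceil J/2\rceil$, and the other cases are immediate. These efforts have no excess and exhaust the budget. Thus

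$$\mathrm{OPT}-\frac B2\ge\frac\lambda4\sum_{\text{positive}}\frac{\varepsilon u}{1+4E/B}.$$

We have $\mathbb E[E]=\sum pub/4\le W/(8\eta T)\le B/8$. Conditioning on one island being positive raises this expectation by at most $B/2$. Jensen's inequality now gives

$$\mathbb E[\mathrm{OPT}]-\frac B2\ge\frac\lambda4\sum\frac p2\cdot\frac{\varepsilon u}{7/2}=\frac{\lambda W}{56T}.\tag{7}$$

**Excess of a learner.** Fix a policy and an island. Let $M_j=\sum_{t,i}\phi(i)\tau_j(\beta_i^{(t)})$. Let $Y_j$ count the nonzero terms of this sum, and put $Y=\sum_jY_j$. Each counted visit uses effort at least $b/4$, so

$$0\le M_j\le Y_j\le T\min\{|V|,4B/b\}\le ATu.$$

Let $\mathbb P_0$ be the law of the transcript given that the island is inactive. Let $\mathbb P_{j,\pm}$ be its law given the corresponding active state.

On the support of the bump, the unperturbed mean lies in $[b/8,1/4]$ and the perturbed mean lies in $[b/16,1/2]$. The bound $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$ shows that each counted visit contributes divergence at most $32\lambda^2\varepsilon^2/b$. Apply the chain rule with the other islands fixed, then average over them by convexity. Pinsker's inequality gives

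$$\mathrm{TV}(\mathbb P_0,\mathbb P_{j,\pm})\le4\lambda\varepsilon\sqrt{\mathbb E_0Y_j/b}.$$

The learner's expected total excess from this island is therefore

$$\frac{\lambda\varepsilon p}{2q}\sum_j\big(\mathbb E_{j,+}M_j-\mathbb E_{j,-}M_j\big)\le\lambda\varepsilon p\cdot ATu\cdot4\lambda\varepsilon\sqrt{\frac{\mathbb E_0Y}{qb}}\le8A\lambda^2\theta w\sqrt y,$$

where $y=\varepsilon\,\mathbb E[Y]/c$. The first inequality uses concavity of the square root. The second uses (6) and $\mathbb E_0Y\le2\,\mathbb EY$, which holds because $p\le1/2$.

A small island has $y\le1$. Any other island has $\varepsilon=\eta b$, so $\theta wy\le\eta b\,\mathbb EY$. Each visit is counted for at most one island, so $\sum bY\le4BT$. Using $2\sqrt y\le1+y$, the learner's expected excess over all islands is at most

$$4A\lambda^2(2W+4\eta BT)\le24A\lambda^2\eta BT.$$

The learner's expected reward is at most $BT/2$ plus this quantity. By (7) and (5),

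$$R^*\ge\lambda\eta BT\Big(\frac1{56A'}-24A\lambda\Big)\ge\frac{\lambda\eta BT}{112A'}\ge\frac{\lambda\Phi}{448A'}.$$

This is $\Omega(\Phi/\log N)$ in general and $\Omega_\gamma(\Phi)$ under the doubling condition.

**The first round.** Give every target the curve $a/2+\sigma\tau(a)/48$, where $\sigma$ is one uniform sign and $\tau$ is a tent for $\varepsilon=b=1$. The first patrol earns at most $B/2$ in expectation. We always have $\mathrm{OPT}\ge B/2$. If $\sigma=+1$, sending $B$ targets to the peak and spending the remainder as above earns $B/2+B/48$. Later rounds have nonnegative regret, so $R^*\ge B/96$. ∎

## C Proofs of the Remaining Results

If every ball of radius $\varepsilon$ contains at most $n$ targets, then (1) gives

$$K_\eta(\varepsilon)\ge N\min\{c(\varepsilon)/n,\ \varepsilon T\}.\tag{8}$$

For an upper bound, note that $c(\varepsilon)\le c(\eta)$ at all scales, and that $c$ at least halves at each scale above $\eta$. Use an optimal $k$-median set at scales $\varepsilon\ge\eta/N$, and the empty set below. The scales smaller than $D(i,S)$ sum to at most $2D(i,S)$, so

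$$G(\eta)\le O(k\,c(\eta)\log N)+2T\,\mathrm{med}_k+2\eta T.\tag{9}$$

**Proof of Proposition 3.** Take cubic graphs on $N$ vertices with edge expansion bounded away from zero. Let $B=N/2$, $\Delta=1/3$ and $T=\lfloor N^{1/4}\rfloor$. Let $D$ be graph distance divided by $T$.

Applying expansion to the level sets of a function $f$ with mean $\bar f$ gives the standard inequality

$$\sum_i|f(i)-\bar f|=O\Big(\sum_{\text{edges }ij}|f(i)-f(j)|\Big).$$

Apply it at each of the three positive effort levels. Replacing every curve by the average curve then changes the reward of any patrol by $O(N/T)$. Three rounds, each sending $B$ targets to one level, estimate the average curve with expected error $O(1/T+N^{-1/2})$. Committing to the best estimated patrol gives $R^*=O(N)$.

Now let $\eta$ be the largest dyadic number at most $(\log_2N)/(8T)$. Balls of radius $\eta$ contain at most $3N^{1/8}$ targets, and $c(\eta)\ge1/\eta$. For large $N$, (8) gives $G(\eta)\ge\eta TN$. By (2), $\Phi=\Omega(N\log N)$. ∎

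**Proof of Corollary 4.** Here $c(\varepsilon)=\eta^{-2}$ for $\varepsilon\le\eta$. For the first bound, use (9) with $\eta$ of order $(k\log N/(BT))^{1/3}$. If that quantity exceeds 1, use $\Phi\le BT$.

For the second bound, we may assume $\Phi<BT$. Choose $\eta$ with $\eta BT+G(\eta)\le2\Phi$. If $\eta<T^{-1/3}$, raise it to the least dyadic number that is at least $T^{-1/3}$. This adds at most $2BT^{2/3}$ to $\eta BT+G(\eta)$.

Now $c(\eta)\le\eta T$, so we may choose $S_\eta$ to cover every target. The set $S=\bigcup_{\varepsilon\le\eta}S_\varepsilon$ has size $k\le\eta^2G(\eta)$. A target with $D(i,S)>0$ is uncovered at the largest scale below $D(i,S)$, so $T\sum_iD(i,S)\le2G(\eta)$. Also,

$$k^{1/3}(BT)^{2/3}\le G(\eta)^{1/3}(\eta BT)^{2/3}\le G(\eta)+\eta BT.$$

Hence $H=O(\Phi+BT^{2/3})$.

Finally, let $B=1$ and let $\eta$ be the largest dyadic number at most $T^{-1/3}$. Then $K_\eta(\eta)\ge\min\{\eta^{-2},\eta T\}=\eta T$. So $\Phi=\Omega(T^{2/3})$ by (2), and $H=O(\Phi)$. Theorems 1 and 2 finish the proof. ∎

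**Proof of Corollary 5.** Let $\eta_0=\Phi_0/(BT)$. The quantity $Nc(\eta)=N/(\eta\max(\eta,\Delta))$ is at least $\eta BT$ for $\eta\le\eta_0$, with equality at $\eta_0$ if $\eta_0<1$. So (9) with $k=N$ gives $\Phi=O(\Phi_0\log N)$ for every metric. Apply Theorem 1 to the metric with all distinct targets at distance 2, which uses no features. Since $\Phi_0\ge B$, the first claim follows.

For the second claim, take a dyadic $\eta\in(\eta_0/12,\eta_0/6]$. Let $\varepsilon$ be the largest dyadic number at most $\min\{\eta,\delta\}$. Either $\varepsilon=\eta$ or $\varepsilon>\delta/2\ge3\eta\delta$. In both cases $\varepsilon$ is a scale, $\varepsilon N\ge\eta B$, and $c(\varepsilon)\ge c(\eta)/2$. Balls of radius $\varepsilon$ are singletons, so (8) gives $G(\eta)\ge\eta BT/2$. Thus $\Phi=\Omega(\Phi_0)$ by (2), and Theorem 2 applies. ∎

**Proof of Corollary 6.** Constants may depend on $d$. Put $h=N^{-1/d}$. Balls of radius $\varepsilon\le1$ contain $\Theta(\max\{1,N\varepsilon^d\})$ targets, so the doubling condition holds. Moreover, $O(\min\{N,\varepsilon^{-d}\})$ such balls cover the lattice. Together with (8), this gives

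$$K_\eta(\varepsilon)=\Theta\big(\min\{f(\varepsilon),\varepsilon TN\}\big),\qquad f(\varepsilon)=c(\varepsilon)\min\{N,\varepsilon^{-d}\}.$$

Let $F(\eta)$ be the maximum of $f$ on $[\eta\delta,\eta]$. Some scale in this interval attains it within a constant factor, and $\varepsilon TN\ge\eta BT$ there. Hence $G(\eta)=\Omega(\min\{F(\eta),\eta BT\})$.

For the upper bound, scales above $\eta$ contribute $O(F(\eta))$ by geometric decay.

In case (a), scales below $\eta\delta$ contribute at most $2\eta BT$, and $O(\log N)$ scales remain. Thus $G(\eta)=O(\eta BT+F(\eta)\log N)$, with

$$F(\eta)=\eta^{-2}\min\{N,(\eta B/N)^{-d}\}.$$

In case (b), there are no scales below $\eta\delta=\eta\Delta$. On $[\eta\Delta,\eta]$, the function $f$ grows geometrically up to $h$ and decays geometrically afterwards, because $h\le\Delta$ and $d\ge2$. Thus $G(\eta)=O(F(\eta))$, with

$$F(\eta)=\eta^{-2}\Delta^{-1}\min\{(\eta\Delta)^{1-d},\ Nh,\ N\eta\}.$$

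In each case, apply (2) at a dyadic $\eta$ within a factor two of the solution of $F(\eta)=\eta BT$. If the solution exceeds 1, use $\eta=1$ and $\Phi\le BT$. This gives the stated expressions for $\Phi$, and Theorems 1 and 2 transfer them to $R^*$. In case (a), the term $B\log2B$ is absorbed because the stated minimum is at least $B$. ∎
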